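# The Optimal Number of Passes for Two-Step Hierarchical Multiview Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Late fusion builds a multiview majority vote in two steps: each view learns a posterior over its own voters, then a second level weights the views. We ask how many times these steps must be repeated to compete with a jointly trained hierarchy. If some hierarchy has margin $\gamma$, we prove that $\Theta(\gamma^{-1}\ln(1/\varepsilon))$ passes are sufficient, and in the worst case necessary, to reach risk $\varepsilon$. The upper bound depends neither on the number of views nor on the sets of voters, and saves a factor $1/\gamma$ over boosting. The lower bound already holds for two views, with unlimited data and computation and with exponentially long messages. We also show that a single pass can be barely better than guessing, whatever the fusion rule.

## 1 Introduction

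Goyal, Morvant, Germain and Amini (2016) describe a multiview classifier by a hierarchy of distributions: a posterior $Q_v$ over the voters of each view $v$, and a hyper-posterior $\rho$ over the views. Their PAC-Bayesian bounds apply to any hierarchy. Their learning procedure, however, trains each view in isolation and fuses once. A view trained in isolation cannot know which of its voters would correct the errors of the other views. The obvious remedy is to send the outcome of the fusion back to the views and start again. We call one execution of the two steps a *pass*, and ask: **how many passes does late fusion need?**

Concretely, suppose that some hierarchy has margin $\gamma$. Boosting over the union of the views needs $O(\gamma^{-2}\ln(1/\varepsilon))$ passes. We show that:

*(i)* any number of passes above $(3\ln(1/\varepsilon)+\frac12)/\gamma$ brings the training error below $\varepsilon$, and a constant multiple of it suffices for the true risk;

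*(ii)* no procedure that outputs a multiview majority vote improves on this order;

*(iii)* even with an arbitrary fusion rule, $T$ passes may leave a risk of $\frac12-O(\gamma T)$ while some hierarchy has margin $\gamma$ on 99% of the examples.

In our procedure each view solves a weighted least-squares problem. The weight of an example is the largest weight that the second level has ever given it, and the second level pays a penalty for raising these records. The hyper-posterior can then change freely between passes, which is why the number of views disappears from the bound.

Section 2 analyzes the step performed in one view. Section 3 adds the fusion step and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 compares our results with earlier work, and Section 6 concludes.

## 2 The Single-View Step

### 2.1 Notations and Setting

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be a sample with labels in $\{-1,+1\}$. Let $\mathcal H$ be a finite set of $\{-1,+1\}$-valued voters, with a prior $P$ of full support. A posterior $Q$ has the *margin vector* $M(Q)\in[-1,1]^m$, where $M(Q)_i=y_i\,\mathbb E_{h\sim Q}h(x_i)$. Squares, ratios, logarithms and maxima of vectors are taken coordinatewise, and $|r|=\sum_i r_i$.

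Fix $\lambda\ge0$. The payoff of $Q$ against a distribution $w$ on the examples is
$$U(Q,w)=\langle w,M(Q)\rangle-\lambda\,\mathrm{KL}(Q\|P).$$

The view receives distributions $w^0,w^1,\dots,w^T$ with positive coordinates. We define their *records* and their *movements* by
$$r^t=\max(w^0,\dots,w^t),\qquad \Delta_t=\mathrm{KL}(w^t\|w^{t-1})+2\big(|r^t|-|r^{t-1}|\big).$$
Before seeing $w^t$, the view chooses
$$Q^t\in\operatorname*{argmax}_Q\ \sum_{s=1}^{t-1}U(Q,w^s)+U(Q,w^{t-1})-\tfrac12\langle r^{t-1},M(Q)^2\rangle. \tag{1}$$
Completing the square shows that (1) is a least-squares regression of the margins, with example weights $r^{t-1}$ and regularizer $t\lambda\,\mathrm{KL}(Q\|P)$.

### 2.2 A Regret Bound for Least-Squares Posteriors

The following lemma is an optimistic regret bound in the style of Rakhlin and Sridharan (2013). Its right-hand side does not involve $\mathcal H$.

**Lemma 1.** *For any sequence $w^0,\dots,w^T$ and any posterior $Q$, we have*
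$$\sum_{t=1}^T\big[U(Q,w^t)-U(Q^t,w^t)\big]\ \le\ \frac12+\sum_{t=1}^T\Delta_t .$$

*Proof.* Let $\Phi_t(Q)=\sum_{s=1}^tU(Q,w^s)+\frac12\langle r^t,1-M(Q)^2\rangle$. Fix $t$ and $Q$, and write $M=M(Q)$, $A=M(Q^t)$ and $\delta=w^t-w^{t-1}$.

The posterior $Q^t$ maximizes $\Phi_{t-1}+U(\cdot,w^{t-1})$, which is a concave function minus $\frac12\langle r^{t-1},M(\cdot)^2\rangle$. Comparing $Q^t$ with $(1-\theta)Q^t+\theta Q$ and letting $\theta\to0$ gives
$$\Phi_{t-1}(Q)+U(Q,w^{t-1})\le\Phi_{t-1}(Q^t)+U(Q^t,w^{t-1})-\tfrac12\langle r^{t-1},(M-A)^2\rangle .$$
Therefore
$$\begin{aligned}\Phi_t(Q)\le{}&\Phi_{t-1}(Q^t)+U(Q^t,w^t)\\&+\langle\delta,M-A\rangle-\tfrac12\langle r^t,(M-A)^2\rangle\\&+\tfrac12\big\langle r^t-r^{t-1},\,1-M^2+(M-A)^2\big\rangle .\end{aligned}$$

The second line is at most $\sum_i\delta_i^2/(2r_i^t)$. This is at most $\mathrm{KL}(w^t\|w^{t-1})$, because Taylor's formula gives $a\ln\frac ab-a+b\ge\frac{(a-b)^2}{2\max(a,b)}$. The third line is at most $2(|r^t|-|r^{t-1}|)$, because $1+A^2-2MA\le4$.

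Hence $\max\Phi_t\le\max\Phi_{t-1}+U(Q^t,w^t)+\Delta_t$. We sum over $t$, and use $\Phi_0\le\frac12$ and $\Phi_T(Q)\ge\sum_tU(Q,w^t)$. ∎

## 3 Multiview Approach with Repeated Fusion

### 3.1 Notations and Setting

An example is now a pair $(\mathbf x,y)\sim\mathcal D$ with $\mathbf x=(x^1,\dots,x^V)$, and $S\sim\mathcal D^m$. View $v$ has voters $\mathcal H_v$ and a prior $P_v$, and the hyper-prior $\pi$ has full support.

The margin of a hierarchy $\mathbf Q=(\rho,(Q_v)_v)$ on an example is $y\,\mathbb E_{v\sim\rho}\mathbb E_{h\sim Q_v}h(x^v)$. The risk $R_{\mathcal D}(B_{\mathbf Q})$ of its majority vote is the probability that this margin is nonpositive. We use the complexity term of Goyal et al. (2016),
$$K(\mathbf Q)=\mathbb E_{v\sim\rho}\mathrm{KL}(Q_v\|P_v)+\mathrm{KL}(\rho\|\pi).$$

We identify $\mathbf Q$ with the distribution $\rho(v)Q_v(h)$ on pairs $(v,h)$. The margin vector $M(\mathbf Q)$ is then linear in $\mathbf Q$, and $K$ is convex, being the divergence from $\pi(v)P_v(h)$. We set $U(\mathbf Q,w)=\langle w,M(\mathbf Q)\rangle-\lambda K(\mathbf Q)$.

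For $\varepsilon\in(0,1]$, let $\mathcal W_\varepsilon$ be the set of distributions on the sample with all $w_i\le1/(\varepsilon m)$. The *soft margin* is
$$\Gamma_\varepsilon(\mathbf Q)=\min_{w\in\mathcal W_\varepsilon}\langle w,M(\mathbf Q)\rangle .$$
Fewer than $\varepsilon m$ examples have margin below $\Gamma_\varepsilon(\mathbf Q)$, since otherwise the uniform distribution on them would belong to $\mathcal W_\varepsilon$.

**Protocols.** View $v$ holds $(x_i^v,y_i)_{i\le m}$, and the second level holds the labels. In a *pass*, the views simultaneously publish one message of $\beta$ bits each. A message may be any function of the view's data, the earlier messages and shared randomness. Feedback from the second level is free, since every view can recompute it. After $T$ passes, the second level outputs $\rho$ and view $v$ outputs $Q_v$. Ordinary late fusion is a one-pass protocol whose messages are the predictions of the view-specific classifiers on the sample.

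### 3.2 General Multiview Theorem

We start from the uniform distribution $w^0=r^0$. Pass $t=1,\dots,T$ has two steps.

1. **First level.** Each view computes $Q_v^t$ by (1), and publishes the vector with coordinates $M(Q_v^t)_i-\lambda\,\mathrm{KL}(Q_v^t\|P_v)$.
2. **Second level.** Let $(w^t,\rho^t)$ be a saddle point, minimizing over $w\in\mathcal W_\varepsilon$ and maximizing over $\rho$, of
$$U\big((\rho,(Q_v^t)_v),w\big)+\mathrm{KL}(w\|w^{t-1})+2\sum_{i=1}^m\int_0^{w_i}\max\Big(0,\ln\frac{s}{r_i^{t-1}}\Big)\,ds. \tag{2}$$

We write $\mathbf Q^t=(\rho^t,(Q^t_v)_v)$ and output $\bar{\mathbf Q}=\frac1T\sum_t\mathbf Q^t$.

The saddle point exists because (2) is continuous and convex-concave on compact convex sets. The coordinates of $w^t$ are positive because $a\ln a$ has slope $-\infty$ at zero. The next lemma shows that the second level pays for all the movement appearing in Lemma 1.

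**Lemma 2.** *For any $u\in\mathcal W_\varepsilon$, we have*
$$\sum_{t=1}^T\big[U(\mathbf Q^t,w^t)+\Delta_t\big]\ \le\ \sum_{t=1}^TU(\mathbf Q^t,u)+3\ln\frac1\varepsilon .$$

*Proof.* At $w^t$, the gradient of the last term of (2) is $2\ln(r^t/r^{t-1})$. First-order optimality thus reads
$$\Big\langle M(\mathbf Q^t)+\ln\frac{w^t}{w^{t-1}}+2\ln\frac{r^t}{r^{t-1}},\ u-w^t\Big\rangle\ge0 .$$
Since $w_i^t=r_i^t$ whenever $r_i^t>r_i^{t-1}$, we have
$$\Big\langle w^t,\ln\frac{r^t}{r^{t-1}}\Big\rangle=\Big\langle r^t,\ln\frac{r^t}{r^{t-1}}\Big\rangle\ge|r^t|-|r^{t-1}|.$$
It follows that
$$U(\mathbf Q^t,w^t)+\Delta_t\le U(\mathbf Q^t,u)+\Big\langle u,\ \ln\frac{w^t}{w^{t-1}}+2\ln\frac{r^t}{r^{t-1}}\Big\rangle .$$
The last term telescopes, and the coordinates of $w^T/w^0$ and $r^T/r^0$ are at most $1/\varepsilon$. ∎

**Theorem 1.** *For any number of views, any voters and priors, any sample, any $\lambda\ge0$ and any $\varepsilon\in(0,1]$, we have*
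$$\Gamma_\varepsilon(\bar{\mathbf Q})-\lambda K(\bar{\mathbf Q})\ \ge\ \max_{\mathbf Q}\big[\Gamma_\varepsilon(\mathbf Q)-\lambda K(\mathbf Q)\big]-\frac{3\ln(1/\varepsilon)+1/2}{T}.$$
*If the published vectors are rounded down to multiples of $\eta\le\frac12$, each message has $O(m\ln(1/\eta))$ bits, and the bound worsens by at most $\eta$.*

*Proof.* Fix $\mathbf Q=(\rho,(Q_v)_v)$ and $u\in\mathcal W_\varepsilon$. We apply, in order, the definition of $\Gamma_\varepsilon$, Lemma 1 averaged over $v\sim\rho$, the optimality of $\rho^t$, and Lemma 2 together with the concavity of $U(\cdot,u)$:
$$\begin{aligned}T\big[\Gamma_\varepsilon(\mathbf Q)-\lambda K(\mathbf Q)\big]&\le\sum_tU(\mathbf Q,w^t)\\&\le\tfrac12+\sum_t\big[U\big((\rho,(Q_v^t)_v),w^t\big)+\Delta_t\big]\\&\le\tfrac12+\sum_t\big[U(\mathbf Q^t,w^t)+\Delta_t\big]\\&\le\tfrac12+T\,U(\bar{\mathbf Q},u)+3\ln\tfrac1\varepsilon .\end{aligned}$$
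Minimizing over $u$ proves the first claim.

With rounding, the second level uses payoffs $\tilde U\in[U-\eta,U]$. The optimality of $\rho^t$ and Lemma 2 hold for $\tilde U$, so the chain loses at most $T\eta$.

Finally, comparing $Q_v^t$ with $P_v$ in (1) and using $|r^{t-1}|\le t$ gives $\lambda\,\mathrm{KL}(Q^t_v\|P_v)\le\frac52$. All published numbers therefore lie in $[-4,1]$. ∎

Taking $\lambda=0$ gives the claim on the training error made in the introduction.

### 3.3 Specialization to an Expected Risk Bound

We now bound the true risk by sampling voters, following Schapire et al. (1998) and Langford et al. (2001).

**Corollary 1.** *Suppose that some hierarchy $\mathbf Q$ has margin at least $\gamma>0$ almost surely, and that $K(\mathbf Q)\le\kappa$ with $\kappa\ge1$. For $\varepsilon\le\frac15$, take $\lambda=\gamma/(4\kappa)$, $\eta=\gamma/8$ and $T=\lceil(24\ln(1/\varepsilon)+4)/\gamma\rceil$. Then*
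$$\mathbb E_{S\sim\mathcal D^m}\,R_{\mathcal D}(B_{\bar{\mathbf Q}})\ \le\ 4\varepsilon+\frac{108\,\kappa\ln(1/\varepsilon)}{\gamma^2m}.$$

*Proof.* Write $g=\Gamma_\varepsilon(\bar{\mathbf Q})$ and $\bar K=K(\bar{\mathbf Q})$. Theorem 1 gives $g\ge\gamma/2+\lambda\bar K$. Hence $g^2\ge\gamma^2/4$ and $g^2\ge2\gamma\lambda\bar K$, so that $(\bar K+1)/g^2\le6\kappa/\gamma^2$.

Give a $j$-tuple of voters the loss $1$ if its average margin is at most $\theta_j=\sqrt{2\ln(1/\varepsilon)/j}$, and the loss $0$ otherwise. The prior on tuples draws $j\ge1$ with probability $2^{-j}$, then draws $j$ independent voters from $\pi(v)P_v(h)$. The posterior is $\bar{\mathbf Q}^{\otimes j}$, with
$$j=\lceil8\ln(1/\varepsilon)/g^2\rceil\le9\ln(1/\varepsilon)/g^2.$$
Its divergence from the prior is $j(\bar K+\ln2)\le54\kappa\ln(1/\varepsilon)/\gamma^2$.

By Hoeffding's inequality, the average margin deviates from its mean by $\theta_j$ or more, in a given direction, with probability at most $\varepsilon$. Since $\theta_j\le g/2$, the empirical Gibbs loss is at most $2\varepsilon$. For the same reason, the true Gibbs loss is at least $(1-\varepsilon)R_{\mathcal D}(B_{\bar{\mathbf Q}})$. We conclude by Theorem 4 in the Appendix, since $(1-e^{-1})(1-\varepsilon)\ge\frac12$. ∎

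With the uniform prior on pairs $(v,h)$, we may take $\kappa=1+\ln\sum_v|\mathcal H_v|$. Risk $O(\varepsilon)$ is then reached with messages of length polynomial in $1/\gamma$, $1/\varepsilon$ and $\ln\sum_v|\mathcal H_v|$.

## 4 Lower Bounds on the Number of Passes

### 4.1 Notations and Setting

Both lower bounds hide a path in a tree. Let $k$ and $N$ be even, and consider the complete $N$-ary tree with levels $1,\dots,k+1$. Half of the children of each node have the fixed color $\chi=0$, and the others have color $\chi=1$.

Each internal node $a$ has a *marked* child $f(a)$. View 1 knows the marks of the nodes at even levels, and view 2 knows those at odd levels. The *true path* starts at the root $z_1$ and continues by $z_{t+1}=f(z_t)$. Note that
$$a\text{ is on the true path}\iff f(a)\text{ is on the true path}. \tag{3}$$

The next lemma is a standard form of the pointer chasing argument (Nisan and Wigderson, 1993; Yehudayoff, 2020). We include a proof for completeness.

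**Lemma 3.** *Let the marks be independent and uniform, and let $p\le k-1$. Any guess of $\chi(z_{p+2})$ made from the messages of $p$ passes is correct with probability at most $\frac12+\delta$, where*
$$\delta=k\sqrt{k(2\beta+\ln N)/(2N)}.$$

*Proof.* We may fix the shared randomness. Let $\Pi_t$ consist of the messages of the first $t$ passes and of $z_1,\dots,z_{t+1}$. Let $\delta_t$ be the expected total variation distance between the law of $z_{t+2}$ given $\Pi_t$ and the uniform law on the children of $z_{t+1}$. Then $\delta_0=0$, and it suffices to show that $\delta_p\le\delta$.

Fix $t\ge1$. Call A the view that knows the marks at level $t+1$, and O the other view. Let $\Pi'$ consist of $\Pi_{t-1}$ and the $t$-th message of A. Fixing $\Pi_{t-1}$, $\Pi'$ or $\Pi_t$ imposes separate conditions on the marks of A and on those of O, so these two families remain conditionally independent.

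Passing from $\Pi_{t-1}$ to $\Pi'$ conditions only the marks of A, and so leaves the law of $z_{t+1}=f(z_t)$ unchanged. Passing from $\Pi'$ to $\Pi_t$ conditions only the marks of O.

For $a$ at level $t+1$, let $d(a)\in[0,1]$ be the distance to uniform of the law of $f(a)$ given $\Pi'$. The two observations above give
$$\delta_t=\mathbb E\,d(z_{t+1})\le\delta_{t-1}+\mathbb E\,\frac1N\sum_{a\text{ child of }z_t}d(a).$$
By the inequalities of Jensen and Pinsker, the last term is at most $\big(\frac1{2N}\sum_aI(f(a);\Pi')\big)^{1/2}$, where the sum runs over level $t+1$. Since the marks are independent, this sum is at most $H(\Pi')\le k(2\beta+\ln N)$. Summing over $t\le p$ finishes the proof. ∎

### 4.2 A Matching Bound for Multiview Majority Votes

**Theorem 2.** *Let $0<\gamma\le1/768$ and $T,\beta\ge1$. There are two views, with voter sets satisfying*
$$\ln|\mathcal H_v|=O\big((T+1/\gamma)^2\ln(T\beta/\gamma)\big),$$
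*for which the following holds. For any $m$ and any protocol with $T$ passes and $\beta$-bit messages, there is a distribution $\mathcal D$ on which some hierarchy has margin at least $\gamma$ almost surely, while the output $\mathbf Q$ of the protocol satisfies*
$$\mathbb E\,R_{\mathcal D}(B_{\mathbf Q})\ \ge\ 10^{-7}\,e^{-1400\,\gamma T}.$$

Here $\beta$ is arbitrary and enters $\ln|\mathcal H_v|$ only through its logarithm. The theorem therefore covers all messages of polynomial length, including those of Corollary 1. Together, the two results show that **the optimal number of passes is $\Theta(\gamma^{-1}\ln(1/\varepsilon))$**, uniformly over all $\gamma$ and $\varepsilon$ below absolute constants.

**The construction.** Let
$$n=2\lfloor1/(768\gamma)\rfloor,\qquad L=\lceil(T+3)/n\rceil,\qquad k=nL,\qquad J=4\lceil1/\gamma\rceil.$$
Then $1/(768\gamma)\le n\le1/(384\gamma)$. We divide the levels $1,\dots,k$ into $L$ consecutive *blocks* of $n$ levels.

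A *route* is any sequence $\mathbf a=(a_1,\dots,a_k)$ with $a_t$ at level $t$. It is a *1-route* if $a_{t+1}=f(a_t)$ for all even $t<k$, and a *2-route* if this holds for all odd $t<k$. A 1-route is indexed by its nodes at even levels, and a 2-route by its nodes at odd levels. These index sets do not depend on $f$. The true path is a route of both kinds.

To draw an example from $\mathcal D_f$, we draw a uniform label $y$ and, for every node $a$, a standard Gaussian $\xi_a$ and a fair bit $c_a$, all independently. The *active block* of a route is the first block $\ell$ with $c_{a_{\ell n}}=1$. We set
$$W(\mathbf a)=\frac1{\sqrt n}\sum_{t\in\text{active block}}\xi_{a_t},$$
with $W(\mathbf a)=0$ if no block is active. Let $\psi(s)=\frac1{12}\max(-3,\min(s,3))$, and
$$g_1(\mathbf a)=4\gamma+\psi(W(\mathbf a)),\qquad g_2(\mathbf a)=-\psi(W(\mathbf a)).$$

The input $x^v$ has $J$ coordinates for each $v$-route $\mathbf a$. A uniformly random subset of $\lfloor J(1+g_v(\mathbf a))/2\rfloor$ of them equal $y$, and the others equal $-y$. These subsets are drawn independently for the different pairs $(v,\mathbf a)$. The voters of view $v$ are the coordinates of $x^v$.

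The average margin of the $J$ voters of a route lies in $(g_v(\mathbf a)-2/J,\ g_v(\mathbf a)]$. The hierarchy that is uniform on the $2J$ voters of the true path therefore always has margin at least $2\gamma-2/J\ge\gamma$. The next lemma shows that every accurate hierarchy reveals the end of this path.

**Lemma 4.** *If $Q_1$ gives weight at most $\frac12$ to the routes with $a_k=z_k$, then*
$$R_{\mathcal D_f}(B_{\mathbf Q})\ge(2e)^{-L}/20480.$$

*Proof.* Given $(\xi,c)$, the expected margin of $\mathbf Q$ is at most $4\gamma\rho(1)+F(\xi,c)$, where
$$F(\xi,c)=\rho(1)\,\mathbb E_{\mathbf a\sim Q_1}\psi(W(\mathbf a))-\rho(2)\,\mathbb E_{\mathbf a\sim Q_2}\psi(W(\mathbf a)).$$
Since $|g_v|\le\frac12$, every random subset has size between $J/4$ and $3J/4$. By Lemma 5 in the Appendix, the margin is at most its conditional mean with conditional probability at least $1/80$. It thus suffices to show that the event $\mathcal E=\{F\le-4\gamma\rho(1)\}$ has probability at least $(2e)^{-L}/256$.

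*A shift along the true path.* Let $\mathcal G$ be the event that $c_{z_{\ell n}}=0$ for all $\ell\le L$. Let $\zeta_{z_t}=(-1)^t/\sqrt n$ for $t\le k$, and let $\zeta_a=0$ at all other nodes, so that $\|\zeta\|^2=L$. We work on $\mathcal G$ and replace $\xi$ by $\xi+\zeta$.

By (3), the shifts of $a_t$ and $a_{t+1}$ cancel whenever $a_{t+1}=f(a_t)$. Each block of a 2-route is made of such pairs, so its $W$ does not change.

In a block of a 1-route, only the first and last nodes are unpaired. On $\mathcal G$, the last node of an active block is off the true path. Hence $W$ decreases by $1/n$ if the active block starts on the true path, and is unchanged otherwise.

*The shift lowers the vote.* Consider a 1-route with $a_k\ne z_k$, and let $\ell$ be the first index with $a_{\ell n}\ne z_{\ell n}$. Block $\ell$ starts on the true path, because its first node is either the root or $f(z_{(\ell-1)n})$. On $\mathcal G$, this block is active exactly when $c_{a_{\ell n}}=1$.

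Let $Y_{\mathbf a}$ be the indicator that $c_{a_{\ell n}}=1$ and $|W(\mathbf a)|\le2$. Set $Y_{\mathbf a}=0$ for routes with $a_k=z_k$, and let $Y=\mathbb E_{\mathbf a\sim Q_1}Y_{\mathbf a}$. Since $\psi$ is nondecreasing, with slope $1/12$ on $[-3,3]$, we have
$$F(\xi+\zeta,c)\le F(\xi,c)-\frac{\rho(1)\,Y}{12n}\qquad\text{on }\mathcal G. \tag{4}$$

Moreover, $\mathbb E[Y\mid\mathcal G]\ge\frac12\cdot\frac12\cdot0.95$ and $Y\le1$, so $\Pr[Y\ge\frac18\mid\mathcal G]\ge\frac18$. For fixed $c$, the function $Y$ is even in $\xi$ and $F$ is odd in $\xi$. Hence
$$\Pr\big[Y\ge\tfrac18,\ F\le0\ \big|\ \mathcal G\big]\ge\tfrac1{16}.$$
Since $1/(96n)\ge4\gamma$, inequality (4) yields $\Pr[(\xi+\zeta,c)\in\mathcal E\mid\mathcal G]\ge\frac1{16}$.

*Change of measure.* With respect to the law of $(\xi,c)$, the law of $(\xi+\zeta,c)$ given $\mathcal G$ has density $2^L\mathbf 1_{\mathcal G}\,e^{\langle\zeta,\xi\rangle-L/2}$. The second moment of this density is $(2e)^L$. The Cauchy–Schwarz inequality gives $(1/16)^2\le(2e)^L\Pr[\mathcal E]$. ∎

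*Proof of Theorem 2.* Choose an even $N=(k\beta)^{O(1)}$ such that $\delta<\frac14$ in Lemma 3. Since $|\mathcal H_v|\le JN^{k^2}$ and $k\le T+n+2$, the voter sets have the announced size.

Knowing only their own marks, the two views can generate $S\sim\mathcal D_f^m$ without communicating. For each example, the shared randomness provides $y$, $\xi$, $c$ and a random ordering of each group of $J$ coordinates. View $v$ then computes $x^v$ from these and from its marks.

Suppose that a protocol has expected risk below $(2e)^{-L}/81920$ for every $f$. By Markov's inequality and Lemma 4, with probability at least $\frac34$, more than half of the weight of $Q_1$ is on routes ending at $z_k$. In one more pass, view 1 publishes the color of the end node of largest weight. This guesses $\chi(z_k)$ with probability at least $\frac34$ after $T+1\le k-2$ passes, which contradicts Lemma 3.

For some $f$, the expected risk is thus at least $(2e)^{-L}/81920$. The stated bound follows from $L\le T/n+2\le768\gamma T+2$. ∎

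### 4.3 A Bound for Arbitrary Fusion Rules

The experiments of Goyal et al. (2016) use a kernel at the second level, so we also consider general *late fusion predictors*. On a test example, view $v$ computes $\beta$ bits from $x^v$, its training data and the earlier messages. The second level then predicts by an arbitrary rule from everything it has received.

**Theorem 3.** *Let $T,\beta\ge1$ and $\gamma>0$ satisfy $\alpha:=9\gamma(T+3)<\frac12$. There are two views, with $\ln|\mathcal H_v|=O(T^2\ln(\beta/\gamma))$, for which the following holds. For any $m$ and any late fusion predictor learned in $T$ passes with $\beta$-bit messages, there is a distribution on which the predictor has expected risk at least $\frac12-\alpha$. On this distribution, some hierarchy has a margin that is almost surely nonnegative, and at least $\gamma$ with probability at least $0.99$.*

*Proof.* Let $k\in\{T+2,T+3\}$ be even, and let $\sigma=\alpha/\sqrt k$. Choose an even $N=(\beta/\gamma)^{O(1)}$ such that $\delta<0.3\alpha$ in Lemma 3. With $y$ and $\xi$ as before, the features are as follows.

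- View 1 sees the root feature $\xi_{z_1}+\sigma y$, the feature $\xi_a+\xi_{f(a)}$ for each $a$ at an even level smaller than $k$, and the feature $\chi(f(a))\,\xi_a$ for each $a$ at level $k$.
- View 2 sees $\xi_a+\xi_{f(a)}$ for each $a$ at an odd level smaller than $k$.

Each view can again generate its data from its own marks and the shared randomness.

A voter selects one feature at each level where its view has features, and a threshold $\theta\in\Theta=\frac\alpha k\mathbb Z\cap[-4,4]$. Let $s$ be the sum of the selected features divided by $\sqrt k$. The voter outputs $\operatorname{sign}(s-\theta)$ in view 1 and $\operatorname{sign}(\theta-s)$ in view 2.

Suppose that $\chi(z_{k+1})=1$. Along the true path, $s=W+\alpha y/k$ in view 1 and $s=W$ in view 2, where $W=k^{-1/2}\sum_{t\le k}\xi_{z_t}$ is standard Gaussian. Take both views and all thresholds with uniform weights. The margin is the fraction of thresholds lying between $W$ and $W+\alpha y/k$. When $|W|\le3$, this fraction is almost surely $1/|\Theta|\ge\alpha/(9k)\ge\gamma$.

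Suppose that $\chi(z_{k+1})=0$. Let $\zeta_{z_t}=(-1)^{t-1}\sigma$ for $t\le k$, and $\zeta_a=0$ elsewhere. By (3), all the features are functions of $\xi+y\zeta$. Since $\|\zeta\|=\alpha$, every predictor has risk at least $\Pr[\mathcal N(0,1)>\alpha]\ge\frac12-0.4\alpha$.

Now assume that the expected risk is below $\frac12-\alpha$ for every $f$ with $\chi(z_{k+1})=1$. We spend one more pass to evaluate the predictor on a fresh example, and guess color $1$ exactly when the prediction is right. This guess succeeds with probability at least $\frac12+0.3\alpha$ after $T+1\le k-1$ passes, which contradicts Lemma 3. ∎

In particular, ordinary late fusion ($T=1$) can have risk at least $\frac12-36\gamma$.

## 5 Discussion on Related Work

**Boosting.** Iterative algorithms for the multiview hierarchy were proposed by Goyal et al. (2018, 2019). The best earlier guarantee we know that is independent of the voters and of $V$ comes from boosting over the union of the views. It is $O(\gamma^{-2}\ln(1/\varepsilon))$ passes, both for the error (Freund and Schapire, 1997) and for the soft margin (Warmuth et al., 2008). The lower bounds for boosting (Freund, 1995; Long and Servedio, 2011) treat the weak learner as a black box. They do not apply to views that optimize whole posteriors.

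**Matrix games.** Accelerated methods have a $1/\gamma$ rate, with a factor that grows with $\ln\sum_v|\mathcal H_v|$ (Nemirovski, 2004; Nesterov, 2005). Karmarkar et al. (2026) need only $\tilde O(\gamma^{-2/3})$ matrix-vector products, where $\tilde O$ hides powers of that logarithm. This is consistent with Theorem 2, whose instances have $\ln|\mathcal H_v|$ polynomial in $1/\gamma$.

The closest work to Theorem 1 is the area convexity method of Sherman (2017), sharpened by Jambulapati and Tian (2023). It solves box-simplex games to accuracy $\gamma$ in $O(\gamma^{-1}\ln m)$ iterations. We borrow from it the idea of weighting a quadratic regularizer by the opponent's distribution, and we expect that it could be adapted to a fixed hyper-posterior. That method couples the two players through the current weights. Using records instead, and charging for them in (2), makes Lemma 1 hold in every view separately. The hyper-posterior then needs no regularizer, and no $\ln V$ term appears. The charging argument is reminiscent of online covering (Buchbinder and Naor, 2009).

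**Distributed features.** Splitting a chain between two machines goes back to Arjevani and Shamir (2015). Chen et al. (2017) prove round lower bounds for smooth optimization with partitioned features. Kearns et al. (2025) use telescoping Gaussian features against agents that pass on their predictions, and Pal (2026) and Bateni et al. (2026) obtain optimal rates in that model. These multi-round bounds restrict what the parties may compute or send. Ours restrict only the length of the messages, and they concern the classification risk. The randomly activated blocks of Section 4.2 are what provide the factor $\ln(1/\varepsilon)$.

## 6 Conclusion and Future Work

We determined, up to absolute constants, how many times the two steps of late fusion must be repeated to learn a multiview majority vote under a margin assumption. The answer is $\gamma^{-1}\ln(1/\varepsilon)$. The PAC-Bayesian complexity of the hierarchy enters our bound on the number of examples, but not the bound on the number of passes.

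Three questions remain. First, the constants of Theorems 1 and 2 are far apart. Second, the logarithm in our lower bound is proved only for majority votes over the given voters: Theorem 3 allows any fusion rule, but gives only the order $1/\gamma$, under a slightly weaker margin assumption. Third, we count passes rather than computation, and it would be useful to know how accurately the views must solve (1).

## Appendix: Mathematical Tools

**Theorem 4** (expected PAC-Bayesian bound). *Consider any $\{0,1\}$-valued loss, any prior $P$ and any sample-dependent posterior $Q_S$. The true and empirical Gibbs losses satisfy*
$$(1-e^{-1})\,\mathbb E_SR_{\mathcal D}(G_{Q_S})\le\mathbb E_SR_S(G_{Q_S})+\tfrac1m\,\mathbb E_S\mathrm{KL}(Q_S\|P).$$

This is Theorem 1 of Goyal et al. (2016) with $D(a,b)=(1-e^{-1})b-a$. Their proof applies to any such loss. The exponential moment is at most $1$ because $1-(1-e^{-1})b\le e^{-(1-e^{-1})b}$.

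**Lemma 5.** *Let $X$ be a finite sum of independent terms. Suppose that each term is the sum of $pJ$ numbers drawn without replacement from a list of $J$ reals, where the list and $p\in[\frac14,\frac34]$ may depend on the term. Then $\Pr[X\le\mathbb EX]\ge1/80$.*

*Proof.* We may center each list. Passing to the complement changes only the sign of a term, so for its even moments we may assume that $p\le\frac12$.

Let $Z$ be one term, and let $s^2$ be the sum of the squares of its list. Then $\mathbb EZ^2\ge p(1-p)s^2$. By Hoeffding (1963, Theorem 4), the expectation of a convex function of $Z$ is at most its value under sampling with replacement. Hence
$$\mathbb EZ^4\le(p+3p^2)s^4\le20(\mathbb EZ^2)^2.$$
By independence, $\mathbb EX^4\le20(\mathbb EX^2)^2$. If $X=0$ almost surely, there is nothing to prove. Otherwise, the inequalities of Hölder and Cauchy–Schwarz give
$$\sqrt{\mathbb EX^2/20}\le\mathbb E|X|=2\,\mathbb E\max(-X,0)\le2\sqrt{\mathbb EX^2\,\Pr[X<0]}.\qquad∎$$
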